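# Optimal Counterfactual Fixes using In-Distribution Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A root cause diagnosis is useful if acting on it would have removed the anomaly. This *fix condition* is a counterfactual about a sample outside the training distribution, and in general no amount of data identifies it. We show that it can be guaranteed without being estimated.

Consider any structural causal model with $n$ nodes and independent exogenous variables, and an anomaly that occurs with probability $p$. A rule that uses only interventional probabilities selects $k$ nodes whose true counterfactual fix fails on at most a fraction $p^{k/n}$ of incidents. No better bound holds for an oracle that knows the structural equations and the exogenous values. The graph and mechanisms are arbitrary, and any number of faults may lie on one path.

Given $N$ training samples, a polynomial-time version probes its fitted model only in distribution. Its failure probability is at most $(O(p)+\mathrm{poly}(n,\log N)/N)^{k/n}+2/N$ on discrete and Lipschitz Gaussian models of bounded in-degree, however rare the anomaly is. For discrete models and $k\le n/2$, the minimax failure rate is $\Theta(p^{k/n}+N^{-k/(n-k)})$. For monotone systems, fixing the $k$ most anomalous nodes already attains $p^{k/n}$.

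## 1 Introduction

When a cloud service raises an alarm, its operators want a short list of components whose repair would have prevented it. They have a causal graph, measurements from ordinary operation, and one anomalous sample. Nagalapatti et al. (2025) formalize this task, root cause diagnosis (RCD), through two requirements. The **anomaly condition** asks that a reported node be abnormal although its parents are not. The **fix condition** asks that a usual value at that node would have prevented the alarm.

The fix condition is the hard one. Evaluating it requires abduction, that is, recovering the exogenous variables of a structural causal model (SCM). For an anomaly, this means querying fitted mechanisms at out-of-distribution (OOD) inputs. If the mechanisms are not invertible, even infinite data need not determine the answer (Nasr-Esfahany & Kiciman, 2023).

The In-Distribution Interventions (IDI) algorithm of Nagalapatti et al. therefore replaces the counterfactual by an intervention. Their theory bounds the estimation error on additive noise chains with one root cause, and the interventional bound does not vanish with more data. Their algorithm assumes at most one root cause per path. Yet IDI performs well on general graphs and non-invertible mechanisms. This raises a question: *can in-distribution interventions guarantee the true fix condition, and how much do they lose against perfect abduction?*

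We show that they can, for incidents that arise from the system's own randomness. In the worst case, exact interventional probabilities lose nothing against abduction.

1. **A sharp bound for every SCM.** Interventional probabilities yield $k$ nodes whose counterfactual fix fails with probability at most $p^{k/n}$. An oracle cannot guarantee less (Theorem 5). Each diagnosis also carries its own certificate (Theorem 3).
2. **Comparisons with the oracle on individual systems.** A second rule restores the usual distribution exactly. On every monotone system it fixes each node as rarely as any oracle that does the same (Theorem 6). On such systems, ranking nodes by local anomaly is also minimax optimal (Theorem 7).
3. **Finite samples without extrapolation.** The first guarantee can be learned from ordinary data, with no dependence on $1/p$ (Theorem 9). We determine the minimax rate for discrete models (Theorem 11).

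## 2 Related Work

**Causal Anomaly Approaches.** Li et al. (2022) rank nodes by how surprising they are given their parents. Orchard et al. (2025) give guarantees for locating one corrupted mechanism, using conditional scores on general graphs and marginal scores on polytrees. These guarantees concern the location of a fault. Ours concern the effect of fixing the reported nodes.

**Causal Fix Approaches.** Budhathoki et al. (2022) attribute an outlier by resampling exogenous variables in a known SCM. The logarithms of our risk ratios are their contributions in a topological order. Orchard et al. note that this analysis becomes interventional when there is one root cause. Lu et al. (2026) define a counterfactual probability of root cause and study its identification.

For a prespecified unconfounded binary cause, the probability of necessity is at least one minus the inverse risk ratio (Tian & Pearl, 2000). Haghighat & Janzing (2026) use this notion to argue that an explanation of a rare event is implicitly necessary. Theorem 3(a) is in the same spirit. We are not aware of earlier optimal or finite-sample guarantees on the counterfactual fix of a set *selected from the incident* in an arbitrary SCM.

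**Tampering and Resampling.** Mahloujifar et al. (2019) show that an adversary controlling $k$ random steps of an $n$-step process can raise a probability from $p$ to $p^{1-k/n}$. The telescoping and AM–GM step in Theorem 5 is the one behind such attacks. We turn the attack into a repair by drawing the corrupted set from its posterior, a form of planting (Achlioptas & Coja-Oghlan, 2008).

On the uniform Boolean cube, resampling $k\le0.15n$ random coordinates stays inside a set of measure $p$ with probability at most $2p^{k/8n}$ (Keevash & Long, 2018, Lemma 10). Blind resampling cannot work for general noise, since it misses a single responsible node with probability $1-k/n$.

We also use averages of products of e-values (Vovk & Wang, 2021), sequential coupling (Marton, 1986), and an absorbing state for unfamiliar inputs (Brafman & Tennenholtz, 2002; Kidambi et al., 2020).

## 3 Problem Formulation

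### 3.1 Training Setup

The real-valued nodes $X_1,\dots,X_n$ are listed in a topological order of a known acyclic graph, and

$$X_i=f_i(X_{\mathrm{pa}(i)},\epsilon_i).$$

The $\epsilon_i$ are independent and may take values in any measurable spaces. The $f_i$ are arbitrary measurable functions. We write $X=X(\epsilon)$, and $P_i(\cdot\mid x_{<i})$ for the law of $f_i(x_{\mathrm{pa}(i)},\epsilon_i)$.

An alarm fires when $X$ lies in a known set $A$, for example when the target $X_n$ exceeds a threshold. Let $p=\Pr(X\in A)>0$. The training data are $N$ independent copies of $X$. An **incident** is a further independent sample conditioned on $X\in A$.

We have in mind $p\ll1/N$, so that the training data contain no incident. Faults are rare exogenous values, which may switch a node to an entirely different mechanism. We do not restrict their number or position. Nagalapatti et al. instead plant a fault at a prescribed node. Proposition 12 treats planted faults.

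### 3.2 Qualifying Criterion for a Diagnosis

Let $\epsilon'$ be an independent copy of $\epsilon$. For $S\subseteq[n]$, let $\epsilon^S$ equal $\epsilon'$ on $S$ and $\epsilon$ elsewhere. The **true counterfactual** after fixing $S$ is

$$X^{\mathrm{CF}(S)}=X(\epsilon^S).$$

For $S=\{j\}$ this is the fix of Nagalapatti et al. Node $j$ is redrawn given its parents, and every other node keeps its actual exogenous value.

**Definition 1.** A *rule* maps an incident to a possibly random set $S$, chosen independently of $\epsilon'$. Its failure probability is

$$\mathrm{Fail}=\Pr\big(X^{\mathrm{CF}(S)}\in A\mid X\in A\big).$$

It has *budget* $k$ if $|S|\le k$. An *oracle* is a rule that also knows the SCM and the realized $\epsilon$.

## 4 Interventions vs. Counterfactuals for the Fix Condition

We begin with a certificate for a fix. Complete proofs are in Appendix A.

**Definition 2.** Scores $\ell_i(x_{\le i})\in[0,\infty)$ are *valid* if $\int\ell_i(x_{<i},y)\,P_i(dy\mid x_{<i})\le1$ for all $i$ and $x_{<i}$. For $1\le k\le n$, put

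$$\ell_S=\prod_{i\in S}\ell_i,\qquad W=\binom nk^{-1}\sum_{|S|=k}\ell_S .$$

*Product sampling* returns a set $S$ of size $k$ with probability proportional to $\ell_S$. If $W=0$, it returns any such set.

**Theorem 3.** *In every SCM, valid scores satisfy the following.*

*(a) For each fixed $S$, $\;\mathbb E\big[\ell_S\,\mathbf 1\{X^{\mathrm{CF}(S)}\in A\}\mid X\in A\big]\le1$.*

*(b) Under product sampling, $\;\mathbb E\big[W\,\mathbf 1\{X^{\mathrm{CF}(S)}\in A\}\mid X\in A\big]\le1$.*

*(c) If $\prod_i\ell_i\ge1/\bar p$ almost surely on $A$, product sampling has $\mathrm{Fail}\le\bar p^{\,k/n}$.*

*Proof Sketch:* The counterfactual does not depend on the discarded variables $\epsilon_S$. Averaging over them alone bounds the mean of $\ell_S$ by one. What remains is the probability that an ordinary sample lies in $A$, and this cancels the $p$ in the conditioning.

**Remark:** The number $W$ is computed from the incident. By (b), the event that $W\ge100$ and the fix fails occurs on at most 1% of incidents, whatever the unidentified counterfactuals are.

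**Corollary 4 (anomaly implies fix).** *Let a detector $\varphi_j(x_{\le j})\in\{0,1\}$ fire with probability at most $\alpha$ under $P_j(\cdot\mid x_{<j})$, for every $x_{<j}$. Then*

$$\Pr\big(\varphi_j=1,\ X^{\mathrm{CF}(\{j\})}\in A\mid X\in A\big)\le\alpha .$$

So the anomaly condition, once it is calibrated conditionally on the parents, implies the fix condition up to its false alarm rate. However, many incidents contain no strongly anomalous node. To cover all incidents we use the interventional risks

$$M_i(x_{\le i})=\Pr\big(X\in A\mid \mathrm{do}(X_{\le i}=x_{\le i})\big).$$

As in IDI, these are computed with freshly sampled downstream noise. They satisfy $M_0=p$, $M_n=\mathbf 1_A$ and $M_{i-1}=\int M_i\,dP_i$. The **risk ratios** are $\ell_i=M_i/M_{i-1}$, with $\ell_i=0$ if $M_{i-1}=0$. Node $i$ is *active* at $x_{<i}$ if $M_i(x_{<i},\cdot)$ is not $P_i$-almost surely constant.

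**Theorem 5 (sharp bound).** *Let $1\le k\le n$.*

*(a) In every SCM and for every $A$, product sampling with the risk ratios has*

$$\mathrm{Fail}\le p^{k/n}.$$

*(b) If at most $r\ge k$ nodes are active on almost every incident, a variant with budget $k$ has $\mathrm{Fail}\le p^{k/r}$.*

*(c) For every $n$ and $p\in(0,1)$, there is an additive noise chain on which every oracle with budget $k$ has $\mathrm{Fail}\ge p^{k/n}$.*

*Proof Sketch:* The risk ratios are valid, and their product telescopes to $1/p$ on $A$. For (c), let the alarm require an independent event of probability $p^{1/n}$ at every node.

**Remark:** The minimax failure probability is thus exactly $p^{k/n}$, with or without abduction. One rule attains it simultaneously for all SCMs with the same interventional distributions.

We next ask for all the root causes of an incident. Say that a rule **repairs** the system if $\epsilon^S$, given $X\in A$, has the unconditional law of $\epsilon$. Such a rule has $\mathrm{Fail}=p$. Under the root cause distribution of Nagalapatti et al., fixing the true root cause restores the exogenous law in just this way.

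Let $\underline M_i(x_{<i})$ be the essential infimum of $M_i(x_{<i},y)$ over $y\sim P_i(\cdot\mid x_{<i})$. We use two classes of systems.

- A system is **monotone** if each $\epsilon_i=U_i$ is uniform on $(0,1)$, each $f_i$ is nondecreasing in the parents and strictly decreasing in $U_i$, and $A$ is an increasing set. This covers additive noise models with nondecreasing mechanisms, atomless noise and an upper alarm threshold.
- A system is **aligned** if $M_i(X_{\le i})=\psi_i(X_{<i},U_i)$ almost surely, where $U_i$ is a uniform variable determined by $\epsilon_i$ and $\psi_i$ is nonincreasing in $U_i$.

**Theorem 6 (optimal repair).** *Include each node $i$ in $S$ independently with probability $1-\underline M_i/M_i$.*

*(a) This rule repairs every SCM.*

*(b) In every aligned system and for every $i$, it minimizes $\Pr(i\in S\mid X\in A)$ among all oracles that repair the system.*

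*(c) Monotone systems are aligned. If mechanisms may read all earlier nodes, any kernels $P_1,\dots,P_n$ are realized by an aligned system.*

Consequently, no rule that repairs every SCM with the given order and kernels returns fewer nodes on average.

In a monotone system, $U_i=P_i([X_i,\infty)\mid X_{<i})$ is the conditional tail probability of node $i$. These local numbers suffice for an optimal diagnosis, with no knowledge of how anomalies propagate.

**Theorem 7 (anomaly ranking).** *In a monotone system, fix the $k<n$ nodes with the smallest $U_i$.*

*(a) Then $\mathrm{Fail}\le p^{k/n}$, and no oracle guarantees less on all monotone systems.*

*(b) For $k=1$, $\;\mathrm{Fail}=(n+1)\,\mathbb E[\min_iU_i\mid X\in A]$. This is at most $n+1$ times the failure probability of the best oracle with budget one on the same system.*

*Proof Sketch:* In the coordinates $U$, the alarm is a decreasing subset of the unit cube. Hölder's inequality reduces (a) to a weighted bound on its sections, which follows from the Brunn–Minkowski inequality.

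## 5 Our Approach: Risk-Ratio Sampling

The risks $M_i$ still depend on mechanisms at OOD inputs. Theorem 3, however, accepts any valid scores. Risk-Ratio Sampling (RRS) therefore scores a larger event: *the alarm fires, or the sample leaves the region that the training data cover*. The risks of this event can be estimated in distribution. The guarantee then applies to the alarm itself, even when the alarm is far rarer.

**Step 1 of RRS: Fitting mechanisms that may abstain.** For each node $i$ and parent value $z$, we fit a trusted set $C_i(z)\subseteq\mathbb R$, possibly empty, and a law $\hat P_i(\cdot\mid z)$ on $C_i(z)\cup\{\bot\}$. The symbol $\bot$ means abstention.

**Definition 8.** The fit is *calibrated* if, for all $i$, $z$ and measurable $E\subseteq C_i(z)$,

$$e^{-1/n}P_i(E\mid z)\le\hat P_i(E\mid z)\le e^{1/n}P_i(E\mid z),\qquad P_i(C_i(z)^c\mid z)\le\hat P_i(\bot\mid z).$$

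Its *abstention rate* is $\beta=\sum_i\mathbb E_X\,\hat P_i(\bot\mid X_{\mathrm{pa}(i)})$, where $X$ is an ordinary sample.

At an OOD parent value, the fit meets both conditions by abstaining with probability one.

**Step 2 of RRS: Estimating risks.** A prefix $x_{\le i}$ is *trusted* if $x_j\in C_j(x_{\mathrm{pa}(j)})$ for all $j\le i$. From a trusted prefix, a *rollout* draws the remaining nodes from the fit and stops if it draws $\bot$. Let $\hat M_i(x_{\le i})$ be the probability that the rollout draws $\bot$ or ends in $A$. For untrusted prefixes, put $\hat M_i=1$. For each trusted prefix of the incident, RRS estimates $\hat M_i$ from $L=\lceil192\,n^2N\log(2(n+1)N)\rceil$ rollouts.

**Step 3 of RRS: Sampling the fix.** RRS applies product sampling to the estimated ratios

$$\frac{\hat M_i+1/N}{\hat M_{i-1}+1/N}.$$

This takes $O(nk)$ operations by the usual recursion for elementary symmetric polynomials. Step 2 uses $O(n^4N\log(nN))$ draws from the fit.

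**Theorem 9.** *In every SCM, for every $A$ and every calibrated fit, RRS has*

$$\mathrm{Fail}\le\big(e^3(p+\beta+1/N)\big)^{k/n}+1/N .$$

**Proposition 10.** *Let the in-degree be at most $d$ and let $N\ge4n$. In each case below, a fit computable in polynomial time is calibrated with probability at least $1-1/N$. The parameters $d,q,K,B$ are treated as constants.*

*(a) Each node takes values in a known set of size $q$. Then $\mathbb E\beta=O(n^4\log N/N)$.*

*(b) $X_i=g_i(X_{\mathrm{pa}(i)})+\epsilon_i$ with standard Gaussian noise, where $|g_i|\le B$ and $g_i$ is $K$-Lipschitz in the sup norm. Then $\mathbb E\beta=O(n^{d+3}(\log N)^{d+2}/N)$.*

**Remark:** By Jensen's inequality, the failure probability averaged over the training data is at most $(e^3(p+\mathbb E\beta+1/N))^{k/n}+2/N$. This bound has no factor exponential in the depth, no distance between the training and anomalous laws, and no noise variance term.

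Some dependence on $N$ must remain as $p\to0$. Let $\mathrm{Fail}^*$ be the minimax failure probability, averaged over training data, of learners with budget $k$. The worst case is over SCMs with values in $\{0,\dots,q-1\}$, $q\ge2$, and alarms of positive probability at most $p_0$. The learner knows the graph, $A$ and $p_0$.

**Theorem 11 (minimax rate).** *For $1\le k\le n/2$,*

$$\max\Big\{p_0^{k/n},\ \frac{N^{-k/(n-k)}}{4(k+1)}\Big\}\ \le\ \mathrm{Fail}^*\ \le\ (q^k+2)\,p_0^{k/n}+q^kN^{-k/(n-k)} .$$

*For $k\le n/4$, also $\mathrm{Fail}^*\ge\frac14(2N)^{-2k/n}$. All the lower bounds hold on binary chains.*

**Remark:** Take the models of Proposition 10(a) with $d\ge1$, $n$ large, $n^{10}\le N\le e^n$ and $p\le N^{-1/2}$. RRS has $\mathrm{Fail}\le N^{-k/3n}+2/N$. With the last lower bound, this shows that a budget of order $n/\log N$ is necessary and sufficient to guarantee fixing 90% of incidents.

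The same scores locate planted faults, including several on one path.

**Proposition 12.** *Replace the kernels at a set $R$ of $s\ge1$ nodes by arbitrary kernels. Let the scores be valid for the original kernels, with $\prod_i\ell_i\ge1/\bar p$ everywhere on $A$. Under product sampling with $k=1$, the probability that the alarm fires and the returned node lies outside $R$ is at most $((n/s)^s\,\bar p)^{1/(s+1)}$.*

This applies to Step 3 with a calibrated fit and exact $\hat M_i$, where $\bar p=e^2(p+\beta+1/N)$.

## 6 Toy Examples

The following cases can be computed exactly. We take the anomaly threshold of IDI to be a Z-score of 3.

- **No anomalous ancestor.** Let $X_n$ be the product of $n-1\ge4$ fair coins, with $A=\{X_n=1\}$. Each coin has Z-score 1, so the only candidate of IDI is $X_n$. Its fix always fails. Theorem 5(b) returns $k\le n-1$ coins and fails with probability $2^{-k}$, which is optimal.
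- **Several root causes on one path.** Let $X_0=1$ and $X_i=X_{i-1}\xi_i$, with $A=\{X_n=1\}$. At $s$ nodes, including the first, $\xi_i$ is Bernoulli($a$) with $0<a<0.1$. Elsewhere $\xi_i=1$. The anomaly condition of IDI keeps only the first of these nodes. Theorem 6 returns exactly those $s$ nodes.
- **One fault among many candidates.** Let $X_0=0$ and $X_i=\max(X_{i-1},\xi_i)$, with rare Bernoulli faults $\xi_i$ and $A=\{X_n=1\}$. Theorem 6 returns exactly the first faulty node with probability at least $1-p$, for every $n$.

## 7 Limitations and Conclusion

**Limitations:**

1. We assume a known graph and independent exogenous variables.
2. The fix guarantees average over naturally occurring incidents. They do not cover irrelevant anomalies inserted by an adversary.
3. Theorem 5 is optimal in the worst case. On a particular SCM an oracle may do better.
4. Theorems 6 and 7 use exact probabilities, and exact repair can require many nodes.
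5. The polynomial factors in Section 5 are large, and we have not evaluated RRS empirically.

**Conclusion:** A diagnosis can satisfy the counterfactual fix condition with high probability even when the counterfactual cannot be identified. Interventional probabilities give the same worst-case guarantee as perfect abduction. In-distribution data preserve this guarantee until the rarity of the alarm exceeds what the sample can resolve. Beyond that point, the guarantee does not deteriorate as the alarm becomes rarer.

## A Proofs

### A.1 An Exchange Inequality

**Lemma 13.** *Let the $\ell_i$ be valid. Let $\theta_i=\theta_i(S\cap[i-1],x_{<i})\in[0,1]$ be measurable, and put*

$$w(S,x)=\prod_{i\in S}\theta_i\ell_i\prod_{i\notin S}(1-\theta_i).$$

*Then every measurable $g\ge0$ satisfies $\sum_{S\subseteq[n]}\mathbb E[w(S,X)\,g(\epsilon^S)]\le\mathbb E\,g(\epsilon)$.*

*Proof.* For fixed $S$, swapping $\epsilon_S$ and $\epsilon'_S$ preserves the joint law and interchanges $\epsilon$ and $\epsilon^S$. The left side therefore equals $\mathbb E[g(\epsilon)Z_n]$, where

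$$Z_i=\sum_{T\subseteq[i]}w_i\big(T,X(\epsilon^T)\big),\qquad Z_0=1,$$

and $w_i$ is the product of the factors of $w$ with index at most $i$.

Let $T\subseteq[i-1]$. The vectors $X(\epsilon^T)$ and $X(\epsilon^{T\cup\{i\}})$ share their first $i-1$ coordinates $y$, which are determined by $(\epsilon,\epsilon'_{<i})$. Their two terms in $Z_i$ sum to

$$w_{i-1}(T,y)\,\Big[1-\theta_i(T,y)+\theta_i(T,y)\,\ell_i\big(y,f_i(y_{\mathrm{pa}(i)},\epsilon_i')\big)\Big].$$

By validity, the bracket has conditional mean at most one given $(\epsilon,\epsilon'_{<i})$. Hence $\mathbb E[Z_i\mid\epsilon,\epsilon'_{<i}]\le Z_{i-1}$, and so $\mathbb E[Z_n\mid\epsilon]\le1$. ∎

### A.2 Proofs of Theorem 3, Corollary 4 and Theorem 5

**Theorem 3.** Fix $S$. Apply Lemma 13 with the constants $\theta_i=\mathbf 1\{i\in S\}$ and with $g=\mathbf 1\{X(\cdot)\in A\}$. This gives $\mathbb E[\ell_S\mathbf 1\{X^{\mathrm{CF}(S)}\in A\}]\le p$. Restricting to $X\in A$ and dividing by $p$ proves (a).

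The sampling probability $\pi(S\mid X)$ satisfies $W\pi(S\mid X)=\ell_S/\binom nk$. Averaging (a) over $S$ proves (b).

Each node lies in a fraction $k/n$ of the sets of size $k$. The AM–GM inequality therefore gives

$$W\ge\Big(\prod_i\ell_i\Big)^{k/n},\tag{1}$$

and (c) follows from (b). ∎

**Corollary 4.** Take $S=\{j\}$ and $\ell_j=\varphi_j/\alpha$ in Theorem 3(a). ∎

**Theorem 5.** (a) The risk ratios are valid because $M_{i-1}=\int M_i\,dP_i$. Also

$$\Pr(X\in A,\ M_i=0)=\mathbb E[M_i\mathbf 1\{M_i=0\}]=0.$$

So almost surely on $A$, all the $M_i$ are positive and $\prod_i\ell_i=M_n/M_0=1/p$. Apply Theorem 3(c).

(b) List the active nodes in order, and pad the list to length $r$ with dummies of score 1. Apply product sampling to this list and discard the dummies. Inactive nodes have $\ell_i=1$ almost surely on $A$, so the scores in the list still multiply to $1/p$.

Let $t_i$ count the active nodes before $i$. If $i$ is active and $t_i<r$, let $\theta_i=(k-|S\cap[i-1]|)/(r-t_i)$, clipped to $[0,1]$. Otherwise let $\theta_i=0$. These are the sequential inclusion probabilities of a uniform $k$-subset of the list.

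The rule therefore returns $S$ with probability $w(S,X)/\sum_Tw(T,X)$. The denominator is the average $k$-fold product of scores in the list, which is at least $p^{-k/r}$ by (1). Lemma 13 gives $\Pr(X\in A,\ X^{\mathrm{CF}(S)}\in A)\le p^{k/r}p$.

(c) Put $a=p^{1/n}$ and $X_0=2$. With independent uniform $U_i$, let

$$X_i=\mathbf 1\{X_{i-1}\ge2-a\}+1-U_i,\qquad A=\{X_n\ge2-a\}.$$

The alarm fires exactly when all $U_i\le a$, which has probability $p$. Given any incident, fixing $S$ fails with probability $a^{|S|}\ge a^k$. ∎

### A.3 Proof of Theorem 6

(a) Put

$$\theta_i=1-\frac{\underline M_i}{M_{i-1}},\qquad \ell_i=\frac{(M_i-\underline M_i)_+}{M_{i-1}-\underline M_i},$$

setting either quantity to zero when its denominator vanishes. Then $\theta_i\in[0,1]$ depends only on $x_{<i}$, and the $\ell_i$ are valid. If $M_{i-1}=\underline M_i$, then $M_i=\underline M_i$ almost surely. So almost surely on $A$,

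$$\theta_i\ell_i=\frac{M_i}{M_{i-1}}\Big(1-\frac{\underline M_i}{M_i}\Big),\qquad 1-\theta_i=\frac{M_i}{M_{i-1}}\cdot\frac{\underline M_i}{M_i}.$$

Thus $w(S,X)=\pi(S\mid X)/p$ on $A$, where $\pi$ is the law of the rule. Lemma 13 gives $\mathbb E[g(\epsilon^S)\mid X\in A]\le\mathbb E\,g(\epsilon)$ for all $g\ge0$. Applying this to an indicator and to its complement gives equality of the two laws.

(b) Write $Q=\Pr(\cdot\mid X\in A)$. For our rule, conditioning on $X_{\le i}$ gives

$$Q(i\notin S)=\mathbb E\big[\mathbf 1\{X\in A\}\,\underline M_i/M_i\big]/p=\mathbb E[\underline M_i]/p .$$

Now take any oracle that repairs the system. After the fix, $U_i$ is uniform. Its fresh copy is independent of $S$. Hence, for $0<t<1$,

$$1-t\le Q(U_i>t)+(1-t)\,Q(i\in S).$$

Since $\Pr(X\in A\mid\epsilon_{\le i})=\psi_i(X_{<i},U_i)$,

$$\frac{Q(U_i>t)}{1-t}=\frac1p\,\mathbb E\Big[\frac1{1-t}\int_t^1\psi_i(X_{<i},u)\,du\Big].$$

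As $u\uparrow1$, the nonincreasing function $\psi_i(X_{<i},u)$ tends to its essential infimum, which is $\underline M_i$ almost surely. Let $t\uparrow1$. Bounded convergence gives $Q(i\in S)\ge1-\mathbb E[\underline M_i]/p$, the value that our rule attains.

(c) In a monotone system, $M_i$ is nondecreasing in $x_i$. Take $\psi_i(x_{<i},u)=M_i(x_{<i},f_i(x_{\mathrm{pa}(i)},u))$.

For general kernels, let $\psi_i(x_{<i},\cdot)$ be the nonincreasing quantile function of $M_i(x_{<i},Y)$, where $Y\sim P_i(\cdot\mid x_{<i})$. Let $\epsilon_i=(U_i,V_i)$ consist of two independent uniforms. Use $V_i$ to draw $X_i$ from the conditional law of $Y$ given $M_i(x_{<i},Y)=\psi_i(x_{<i},U_i)$. This system is aligned and has kernels $P_i$. ∎

### A.4 Proof of Theorem 7

Let $m=n-k$, and write $|E|$ for Lebesgue measure. The Brunn–Minkowski inequality states that $|E+F|^{1/m}\ge|E|^{1/m}+|F|^{1/m}$ for nonempty bounded measurable $E,F\subseteq\mathbb R^m$ with $E+F$ measurable (Gardner, 2002).

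**Lemma 14.** *If $h\ge0$ is coordinatewise nonincreasing on $(0,1)^m$, then*

$$\binom nk\int(\min_jv_j)^k\,h(v)^{n/m}\,dv\le\Big(\int h\Big)^{n/m}.$$

*Proof.* First let $h=\mathbf 1_E$ for a decreasing set $E$. Put $a=|E|^{1/m}$ and $E_t=\{v\in(0,\infty)^m:v+t\mathbf 1\in E\}$. Since $E$ is decreasing, $E_t+(0,t)^m\subseteq E$. Brunn–Minkowski gives $|E_t|\le(a-t)_+^m$. Therefore

$$\int_E(\min_jv_j)^k\,dv=\int_0^\infty kt^{k-1}|E_t|\,dt\le\int_0^akt^{k-1}(a-t)^m\,dt=a^n\Big/\binom nk .$$

In the $L^{n/m}$ norm of the measure $\binom nk(\min_jv_j)^k\,dv$, this says $\|\mathbf 1_E\|\le|E|$.

For general $h$, the level sets $\{h>y\}$ are decreasing. Minkowski's integral inequality gives $\|h\|\le\int_0^\infty|\{h>y\}|\,dy=\int h$. ∎

(a) The set $D=\{u\in(0,1)^n:X(u)\in A\}$ is decreasing and has measure $p$. Given $U=u$, fixing $S$ fails with probability

$$h_S(u_{-S})=\int\mathbf 1_D(u)\,du_S.$$

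Each $h_S$ is nonincreasing and has integral $p$. The rule selects $S(u)=S$ when all coordinates in $S$ lie below $\min u_{-S}$. Hölder's inequality and Lemma 14 give

$$p\cdot\mathrm{Fail}=\int_Dh_{S(u)}\,du\le p^{k/n}\Big(\sum_{|S|=k}\int(\min u_{-S})^k\,h_S^{n/m}\,du_{-S}\Big)^{m/n}\le p^{k/n}\,p .$$

The chain in Theorem 5(c) is monotone, which proves optimality.

(b) Fix $j$ and $u_{-j}$. The section of $D$ is an interval with endpoints $0$ and $h=h_{\{j\}}(u_{-j})$. Put $\mu=\min u_{-j}$ and $c=\min(h,\mu)$. This section contributes $hc$ to $p\cdot\mathrm{Fail}$, and

$$hc=c^2+\mu(h-\mu)_+=\int_0^h\big(1+\mathbf 1\{u_j<\mu\}\big)\min_iu_i\;du_j .$$

Integrate over $u_{-j}$ and sum over $j$. Almost everywhere exactly one coordinate is smallest, so $p\cdot\mathrm{Fail}=(n+1)\int_D\min_iu_i\,du$.

On $D$ we have $h_{\{j\}}\ge u_j\ge\min_iu_i$ for every $j$. So every oracle with budget one fails with probability at least $\mathbb E[\min_iU_i\mid X\in A]$. ∎

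### A.5 Proof of Theorem 9

We use a consequence of Bernstein's inequality. If $Z$ is binomial with mean $\mu$, $T>0$ and $0<\eta\le1$, then

$$\Pr\big(|Z-\mu|>\eta(\mu+T)\big)\le2e^{-\eta^2T/3}.\tag{2}$$

*Validity.* For a trusted prefix $x_{<i}$ with parent value $z$, calibration gives

$$\int\hat M_i\,dP_i=P_i(C_i(z)^c\mid z)+\int_{C_i(z)}\hat M_i\,dP_i\le e^{1/n}\Big(\hat P_i(\bot\mid z)+\int_{C_i(z)}\hat M_i\,d\hat P_i\Big)=e^{1/n}\hat M_{i-1}.$$

For an untrusted prefix, $\hat M_i=\hat M_{i-1}=1$. Hence the scores

$$\ell_i=e^{-1/n}\,\frac{\hat M_i+1/N}{\hat M_{i-1}+1/N}$$

are valid. The common factor $e^{-1/n}$ does not affect product sampling.

*The product.* Restricted to rollouts that have not yet drawn $\bot$, the law of the first $i$ nodes is at most $e^{i/n}$ times the law of $X_{\le i}$. Summing over the step at which $\bot$ appears, and adding the rollouts that end in $A$, gives $\hat M_0\le e(p+\beta)$. On $A$ we have $\hat M_n=1$, so

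$$\prod_i\ell_i\ge\frac1{e(\hat M_0+1/N)}\ge\frac1{\bar p},\qquad\bar p=e^2(p+\beta+1/N).$$

With exact $\hat M_i$, Theorem 3(c) gives $\mathrm{Fail}\le\bar p^{\,k/n}$.

*Simulation error.* Condition on the incident, and apply (2) with $\eta=1/(8n)$ and $T=L/N$. With probability at least $1-1/N$, all $n+1$ estimates of $\hat M_i+1/N$ are within a factor $e^{1/(4n)}$ of their values. Each $\ell_S$ is then within a factor $e^{k/(2n)}$, so each sampling probability grows by at most $e^{k/n}$. Given $X$, the rollouts are independent of $(\epsilon,\epsilon')$. Thus $\mathrm{Fail}\le(e\bar p)^{k/n}+1/N$. ∎

### A.6 Proof of Proposition 10

Put $\gamma=1/(4n)$. At a given parent value, suppose that a measure $\tilde P$ on $C$ is within a factor $e^\gamma$ of $P_i$ there, and that $P_i(C^c)\le\rho\le\gamma$. Set

$$\hat P_i(\bot)=\rho,\qquad\hat P_i=(1-\rho)\,\tilde P/\tilde P(C)\ \text{ on }C.$$

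Since $e^{-\gamma}(1-\rho)\le\tilde P(C)\le e^\gamma$, the ratio $\hat P_i/P_i$ lies in $[e^{-4\gamma},e^{2\gamma}]$. So Definition 8 holds at this parent value.

We also use the standard bound $\mathbb E[1/(Z+1)]\le1/((N+1)\nu)$ for $Z\sim\mathrm{Bin}(N,\nu)$. For $T\ge1$ we have $\min(1,T/Z)\le2T/(Z+1)$, and therefore

$$\nu\,\mathbb E\min(1,T/Z)\le2T/N.\tag{3}$$

(a) Let $T=27\gamma^{-2}\log(2nq^{d+1}N)$. Suppose that $Z$ training rows have parent value $z$ at node $i$, and that $c_y$ of them have $X_i=y$. Put $\rho=2qT/Z$. If $\rho>\gamma$, abstain. Otherwise take $C=\{y:c_y\ge T\}$ and $\tilde P(y)=c_y/Z$.

Given the parent columns, $c_y$ is binomial with mean $\mu_y=ZP_i(y\mid z)$. By (2) and a union bound, with probability at least $1-1/N$ every count satisfies $|c_y-\mu_y|\le(\gamma/3)(\mu_y+T)$. On this event:

- if $c_y\ge T$, then $c_y/\mu_y\in[e^{-\gamma},e^\gamma]$;
- if $c_y<T$, then $\mu_y\le2T$.

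Hence $P_i(C^c\mid z)\le\rho$, and the fit is calibrated.

In all cases $\hat P_i(\bot\mid z)\le\min(1,8nqT/Z)$. Summing (3) over at most $nq^d$ parent values gives $\mathbb E\beta\le16n^2q^{d+1}T/N$.

(b) Put $\tau=1+\sqrt{2\log N}$ and $\Delta=\gamma/(2\tau)$. For each node, partition the parent values with coordinates in $[-B-\tau,B+\tau]$ into cubes of side at most $\Delta/(2K)$. At most $J=\lceil4K(B+\tau)/\Delta\rceil^d$ cubes are needed. Let $T=8\Delta^{-2}\log(nJN)$.

On a cube containing at least $T$ training rows, let $\hat g$ be their mean response. Take $C=[\hat g-\tau,\hat g+\tau]$, let $\tilde P$ be $\mathcal N(\hat g,1)$ restricted to $C$, and put $\rho=1/N\le\gamma$. Abstain everywhere else.

On such a cube, $g_i$ varies by at most $\Delta/2$. Given the parent columns, the mean noise exceeds $\Delta/2$ in absolute value with probability at most $e^{-T\Delta^2/8}=1/(nJN)$. So with probability at least $1-1/N$, we have $|\hat g-g_i|\le\Delta$ on all these cubes. On $C$, the absolute log ratio of the two Gaussian densities is then at most $\Delta\tau+\Delta^2/2\le\gamma$. Also $P_i(C^c)\le\Pr(|\epsilon_i|>\tau-1)\le1/N$. Thus the fit is calibrated.

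The parents of a node leave the partitioned region with probability at most $d/N$. By (3), cubes with fewer than $T$ rows have expected total probability at most $2JT/N$. Hence $\mathbb E\beta\le n(1+d+2JT)/N$. Finally, $J=O((n\log N)^d)$ and $T=O(n^2\log^2N)$. ∎

### A.7 Proof of Theorem 11

*Upper bound.* Put $m=n-k$ and $\lambda=\max\{p_0^{m/n},1/(N+1)\}$. Let $c_i$ count the training rows that agree with the incident on the first $i$ nodes, so that $c_0=N$. The learner has two branches.

1. If $c_m+1\le\lambda(N+1)$, apply product sampling to nodes $1,\dots,m$ with $\ell_i=(c_{i-1}+1)/(q(c_i+1))$.
2. Otherwise, fix the last $k$ nodes.

For the first branch, take $X$ to be unconditioned. Fix $S\subseteq[m]$ and condition on $(\epsilon_{-S},\epsilon')$, which determine $X^{\mathrm{CF}(S)}$. For $i\in S$, condition further on $\epsilon_{<i}$ and the first $i-1$ training columns. Then $X_i=y$ with probability $\nu_y=P_i(y\mid X_{<i})$, and in that case $c_i\sim\mathrm{Bin}(c_{i-1},\nu_y)$. By the binomial bound in A.6, the conditional mean of $\ell_i$ is at most $\sum_{y:\nu_y>0}\nu_y/(q\nu_y)\le1$. Integrating in decreasing order of $i$ gives

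$$\mathbb E\big[\ell_S\mathbf 1\{X^{\mathrm{CF}(S)}\in A\}\big]\le p .$$

On this branch, $\prod_{i\le m}\ell_i\ge1/(q^m\lambda)$. By (1), the set $S$ is chosen with probability at most $q^k\lambda^{k/m}\ell_S/\binom mk$. So the branch contributes at most

$$q^k\lambda^{k/m}\le q^k\big(p_0^{k/n}+N^{-k/m}\big)$$

to Fail.

For the second branch, condition on the incident $x$ and put $\nu=\Pr(X_{\le m}=x_{\le m})$. This branch requires $c_m\ge1$, and hence $2c_m>\lambda(N+1)$. By Markov's inequality it is taken with probability at most $2\nu/\lambda$. The fix then fails with probability $M_m(x_{\le m})\le p_0/\nu$. So the branch contributes at most $2p_0/\lambda\le2p_0^{k/n}$.

*Lower bounds.* Consider the chain $X_0=1$, $X_i=X_{i-1}\mathbf 1\{U_i\le a_i\}$, with $A=\{X_n=1\}$. The incident is always the all-ones vector, and fixing $S$ fails with probability $\prod_{i\in S}a_i$. Taking all $a_i=p_0^{1/n}$ gives the bound $p_0^{k/n}$.

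Now take any $m\in[n]$ and put $a=(2N)^{-1/m}$. In a base model, let $a_i=a$ for $i\le m$ and $a_i=1$ for $i>m$. For $j\in\{m,\dots,n\}$, obtain model $j$ by multiplying $a_j$ by $p_0$. Each of these models has alarm probability at most $p_0$.

Generate the training data of all the models from the same uniforms. With probability at least $1-Na^m=1/2$, no row has $X_m=1$ in the base model. All the models then have identical data, so a learner with shared internal randomness returns the same $S$ in each.

This $S$ omits at least a fraction $1-k/(n-m+1)$ of the indices $j$. In the model of each omitted index, it fails with probability at least $a^k$. Averaging over $j$ gives

$$\mathrm{Fail}^*\ge\frac12\Big(1-\frac k{n-m+1}\Big)(2N)^{-k/m}.$$

The choices $m=n-k$ and $m=\lceil n/2\rceil$ give the two remaining bounds. ∎

### A.8 Proof of Proposition 12

Put $V=\sum_{i\notin R}\ell_i$, $\Pi=\prod_{i\notin R}\ell_i$ and $H=\sum_{i\in R}\ell_i$. Nodes outside $R$ keep their kernels, so validity gives $\mathbb EV\le n$ and $\mathbb E\Pi\le1$ under the planted law.

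On $A$, the AM–GM inequality gives $H\ge s(\bar p\,\Pi)^{-1/s}$. Given $X\in A$, the rule therefore returns a node outside $R$ with probability

$$\frac V{V+H}\le\Big(\frac VH\Big)^{s/(s+1)}\le\Big(\frac Vs\Big)^{s/(s+1)}(\bar p\,\Pi)^{1/(s+1)} .$$

By Hölder's inequality, the expectation of the right side is at most $(n/s)^{s/(s+1)}\,\bar p^{\,1/(s+1)}$. ∎
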